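# When is Regret Matching Consistent? Nondifferentiable Potentials and a Converse to the Theorem of Hart and Mas-Colell

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online learning rules which choose a distribution over actions from the current vector of average regrets. A theorem of Hart and Mas-Colell says that such a rule has vanishing regret in every game if it follows the gradient of a suitable potential. We prove a converse. A continuous rule which only plays actions of positive regret is consistent in every game if and only if it has a potential in a weak sense, which needs no differentiability. The weakening is unavoidable, but for scale-free or continuously differentiable rules the potential is a classical one. It follows that with three or more actions consistent rules are nowhere dense, and that the average of two standard rules can have linear regret. For scale-free rules we then drop continuity. Such a rule has regret $O(\sqrt T)$ if and only if it has a potential which is 2-smooth along tangents.

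## 1 Introduction

In online learning a learner repeatedly picks one of $n$ actions and afterwards sees the payoffs of all of them. The regret for an action is the amount the learner would have gained by always playing it. The basic requirement on a learning algorithm is *consistency*, meaning that all regrets grow sublinearly (Hannan [13], Blackwell [4]).

One of the simplest consistent algorithms is *regret matching*, which plays each action with probability proportional to the positive part of its regret (Hart and Mas-Colell [14]). It has no learning rate and needs no bound on the payoffs. It underlies counterfactual regret minimisation (Zinkevich et al. [22]), and its dynamics are still being studied (Anagnostides et al. [1]).

More generally one may fix a map $q$ from $\mathbb R^n$ to the simplex and play $q(x)$ whenever the vector of average regrets is $x$. Hart and Mas-Colell [15] proved that this is consistent in every game if, whenever some regret is positive,
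$$q(x)\propto\nabla P(x)\qquad\text{and}\qquad\langle q(x),x\rangle>0$$
for a continuously differentiable *potential* $P$. Cesa-Bianchi and Lugosi [6] derived rates from second order bounds on $P$. Potentials are also the starting point of the dynamical theory of Benaïm, Hofbauer and Sorin [3] and of Viossat and Zapechelnyuk [20]. All these conditions are sufficient ones. This leaves the question whether a consistent rule must have a potential, and to our knowledge no such converse has been proved.

The known universality theorems answer a different question. Srebro, Sridharan and Tewari [19], Foster, Rakhlin and Sridharan [9] and Gatmiry, Schneider and Jegelka [10] show in various settings that an achievable bound is essentially achieved by *some* potential method. This does not constrain a given rule. Closer to us, Gofer and Mansour [12] relate nonnegative regret to concave potentials for algorithms which are functions of the cumulative losses. There the opponent controls the state directly, whereas a regret vector depends on the learner's own play.

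Our approach comes from the theory of representer theorems. Argyriou, Micchelli and Pontil [2] showed that a regulariser on a Hilbert space admits a representer theorem exactly when it cannot decrease along tangents to spheres. Schlegel [18] classified such regularisers on uniformly convex and uniformly smooth Banach spaces, without assuming differentiability. He determines which points can be reached by chains of tangent steps, and controls their outward drift by the modulus of smoothness. Related Hilbert space arguments are due to Dinuzzo and Schölkopf [8] and Yu et al. [21].

A regret vector also moves by tangent steps, since the opponent can add to it any vector orthogonal to $q(x)$. We use Schlegel's argument in reverse. We are given only the tangent hyperplanes, and we show that *either they fit together into level sets or the opponent can keep the regret linear forever*. For scale-free rules we show further that *the smoothness of these level sets determines the rate*.

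In Section 2 we describe the learning problem and the geometry attached to a rule. In Section 3 we state the converse theorem, prove two lemmas connecting play to this geometry, and then prove the theorem. In Section 4 we remove continuity for scale-free rules and characterise their rates.

### 1.1 Notation

Throughout $n\ge2$, $\Delta$ is the probability simplex in $\mathbb R^n$, $e_i$ are the unit vectors and $\mathbf 1=(1,\dots,1)$. We write $|x|$ for the supremum norm and $\|x\|_1$ for the $\ell_1$ norm. Positive parts $x^+$ and inequalities between vectors are taken coordinatewise. We put
$$m(x)=\max_i x_i,\qquad D=\{x\in\mathbb R^n:m(x)>0\}.$$
The set $D$ is open and connected. A *rule* is a map $q:\mathbb R^n\to\Delta$, assumed Borel whenever play is random. For a given rule we write
$$\mu(x)=\langle q(x),x\rangle,\qquad J(x)=q(x)/\mu(x)\quad\text{if }\mu(x)>0.$$

## 2 Rules and tangent steps

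After $t$ rounds the learner has a regret vector $R_t$ and an average regret $x_t=R_t/t$, where $R_0=x_0=0$. The opponent then picks a payoff vector $u=u_{t+1}\in\mathbb R^n$, possibly at random and depending on the past. There are two standard updates.

* In the *mixed model* $R_{t+1}=R_t+u-\langle q(x_t),u\rangle\mathbf 1$.
* In the *sampled model* $R_{t+1}=R_t+u-u_I\mathbf 1$, where $I\sim q(x_t)$ is independent of $u$ given the past.

The opponent is *bounded* if $|u_t|\le M$ for all $t$ and some constant $M>0$. It plays a *finite game* if all $u_t$ lie in a fixed finite set.

Let $v_t$ be the conditional mean of $R_{t+1}-R_t$ given the past. In both models
$$x_{t+1}=x_t+\frac{v_t-x_t+\xi_t}{t+1},\qquad\langle q(x_t),v_t\rangle=0,\tag{1}$$
where the $\xi_t$ are martingale differences. The opponent can realise any $v_t$ orthogonal to $q(x_t)$ by choosing $u$ with conditional mean $v_t$.

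**Definition 2.1** *(Consistency).* A rule is *consistent* if $\limsup_t m(x_t)\le0$ almost surely, for every bounded opponent and every initial time and regret vector. It is *weakly consistent* if the same holds with $\liminf$.

We allow every initial state so that all values of $q$ matter. For the matching rules defined next we will see that it is equivalent to start from $R_0=0$.

**Definition 2.2** *(Classes of rules).* A rule is

1. *regular* if it is continuous on $D$ and $\mu>0$ on $D$;
2. a *matching rule* if $q_i(x)=0$ whenever $x\in D$ and $x_i\le0$;
3. *scale-free* if $q(\lambda x)=q(x)$ for all $\lambda>0$.

A matching rule which is continuous on $D$ is regular. Regret matching, its polynomial variants [6, 15] and NormalHedge (Chaudhuri, Freund and Hsu [7]) belong to all three classes.

In the mixed model every weakly consistent rule which is continuous on $D$ is regular. Indeed, if $\mu(x)=0$ for some $x\in D$, then the constant payoff $u=x$ keeps the average regret at $x$. So $\mu$ has no zero on the connected set $D$, and $\mu(\mathbf 1)=1$.

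We recall the sufficient condition for comparison. Our proofs do not use it.

**Theorem 2.3** *(Hart and Mas-Colell [15]).* Suppose $P\in C^1(\mathbb R^n)$, and that on $D$ the gradient $\nabla P$ is a positive multiple of $q$ and $\mu>0$. Then $\limsup_t m(x_t)\le0$ almost surely in the sampled model, for every finite game started from $R_0=0$.

By (1), a regular rule has $\langle q(x_t),v_t-x_t\rangle=-\mu(x_t)<0$ when $x_t\in D$. So the average regret tends to move below the hyperplane through $x_t$ with normal $q(x_t)$. This suggests the following definition.

**Definition 2.4** *(Descent).* A segment $[x,y]\subset D$ is *descending* from $x$ to $y$ if $\langle q(z),y-x\rangle<0$ for all $z\in[x,y]$. We write $x\succ y$ if a polygon of one or more descending segments leads from $x$ to $y$, and put $L(x)=\{y:x\succ y\}$. A closed polygon of descending segments is a *cycle*.

For a regular rule, descent is an open condition on the endpoints of a segment. Hence $L(a)$ and $\{z:z\succ a\}$ are open. In particular
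$$y\in\overline{L(a)}\ \text{ and }\ y\succ y'\quad\Longrightarrow\quad y'\in L(a).\tag{2}$$

The link between such cycles and integrability is classical. It appears in Carathéodory's thermodynamics [5] and as Ville's axiom in consumer theory (Hurwicz and Richter [16]). We need a version for continuous fields, which is proved in the appendix.

**Proposition 2.5.** Let $q$ be regular and have no cycle, and let $a\in D$. Then $S(a)=D\cap\partial L(a)$ is a $C^1$ hypersurface containing $a$, and its normal at each point $b$ is $q(b)$.

## 3 Existence of potentials

We first say what it means for a function to be a potential when it has no gradient.

**Definition 3.1** *(Potential).* A *weak potential* for $q$ is any function $P:D\to\mathbb R$ such that $P(y)<P(x)$ whenever the segment from $x$ to $y$ is descending. A *potential* is a function $P\in C^1(D)$ whose gradient is everywhere a positive multiple of $q$.

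Every potential is a weak potential.

**Theorem 3.2.** Let $q$ be a regular rule. In either model the following are equivalent.

* **(i)** $q$ is weakly consistent.
* **(ii)** $q$ has no cycle.
* **(iii)** $q$ has a weak potential.

If $q$ is a matching rule or is scale-free, they are also equivalent to

* **(iv)** $q$ is consistent.

If $q$ is scale-free, or is a matching rule of class $C^1$ on $D$, they are also equivalent to

* **(v)** $q$ has a potential.

Finally, if $q$ is a matching rule with a cycle, then there is a finite game, started from $R_0=0$, in which the opponent achieves $\liminf_t m(x_t)>0$ with positive probability.

In particular, a continuous matching rule satisfies the conclusion of Theorem 2.3 if and only if it has a weak potential.

The proof rests on two lemmas. The first says that the opponent can follow any cycle by tangent steps.

**Lemma 3.3.** Let $q$ be regular and let $a_0,a_1,\dots,a_k=a_0$ be the vertices of a cycle. There are $\varepsilon,M>0$ and a compact set $K\subset D$ with the following property. If $t_0$ is large enough and $|x_{t_0}-a_0|\le\varepsilon$, then an opponent with payoffs in $\{-M,M\}^n$ can keep $x_t\in K$ for all $t\ge t_0$ with probability at least $1/2$.

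*Proof.*

***Part 1:*** *(Moving parallel to an edge)*

By compactness we can choose $\varepsilon,c>0$ such that the closed $2\varepsilon$-neighbourhood $K$ of the polygon lies in $D$, and such that
$$\langle q(x),w\rangle\le-c$$
whenever $x$ is within $2\varepsilon$ of an edge $[a_j,a_{j+1}]$ and $|w-(a_{j+1}-a_j)|\le\varepsilon$. We also take $\varepsilon$ smaller than a third of the shortest edge. For such $x$ and $w$ put
$$\kappa=\frac{\mu(x)}{|\langle q(x),w\rangle|},\qquad v=x+\kappa w.\tag{3}$$
Then $\langle q(x),v\rangle=0$ and $v-x=\kappa w$. The numbers $\kappa$ lie between two positive constants, so there is a common bound $M$ for $|v|$ and $|\kappa w|$. The opponent can realise $v$ by drawing $u\in\{-M,M\}^n$ with mean $v$.

***Part 2:*** *(Going around the cycle)*

Let $t_0\ge M/\varepsilon$ and put
$$E_t=\sum_{s=t_0}^{t-1}\frac{\xi_s}{s+1},\qquad y_t=x_t-E_t.$$
The opponent plays in stages, with vertices indexed modulo $k$. Stage $j$ starts from a value $y$ of $y_t$ with $|y-a_j|\le\varepsilon$. The opponent fixes $w=a_{j+1}-y$ and uses (3) with $x=x_t$ until $|y_t-a_{j+1}|\le\varepsilon$. If ever $|E_t|>\varepsilon$, it plays $M\mathbf 1$ from then on.

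Suppose this has not happened. By (1) we have $y_{t+1}=y_t+\kappa w/(t+1)$. These steps have length at most $\varepsilon$, so $y_t$ stays on the segment $[y,a_{j+1}]$. Hence $x_t$ stays within $2\varepsilon$ of the edge and Part 1 continues to apply. Each stage ends because the harmonic series diverges.

Finally $|\xi_s|\le3M$. Kolmogorov's maximal inequality, applied to each coordinate, gives
$$\mathbb P\Big(\sup_t|E_t|>\varepsilon\Big)\le\frac{9nM^2}{\varepsilon^2t_0}.$$
This is at most $1/2$ for large $t_0$. ∎

The second lemma says that, away from the negative orthant, descending polygons are eventually all that the opponent can produce.

**Lemma 3.4.** Let $q$ be regular and the opponent bounded. Almost surely there is a bounded sequence $y_t$ with $y_t-x_t\to0$ and $y_{t+1}-y_t\to0$ such that, for every $\delta>0$,
$$y_t\succ y_{t+1}\quad\text{for all large $t$ with }m(y_t)\ge\delta.$$
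If $q$ has no cycle, then moreover $\liminf_t m(x_t)\le0$ almost surely.

*Proof.*

***Part 1:*** *(Removing the noise)*

There is a constant $C>0$ bounding all $|x_t|$ and $|v_t|$. The series $\sum_s\xi_s/(s+1)$ is an $L^2$-bounded martingale and so converges almost surely. Fix a path on which it does and put
$$y_t=x_t+\sum_{s\ge t}\frac{\xi_s}{s+1},\qquad w_t=v_t-x_t.$$
Then $y_t-x_t\to0$, and by (1)
$$y_{t+1}-y_t=\frac{w_t}{t+1},\qquad|w_t|\le2C,\qquad\langle q(x_t),w_t\rangle=-\mu(x_t).$$
If $t$ is large and $m(y_t)\ge\delta$, then $x_t$ and $[y_t,y_{t+1}]$ lie in the compact set $\{x:|x|\le C+1,\ m(x)\ge\delta/2\}$. On this set $q$ is uniformly continuous and $\mu$ has a positive lower bound. All points of the segment are at distance $o(1)$ from $x_t$, so for large $t$ the segment is descending.

***Part 2:*** *(Persistent regret gives a cycle)*

Suppose $\liminf_t m(x_t)>0$. Then $y_t\succ y_{t+1}$ for all large $t$, and the sequence has a cluster point $a\in D$. Put $\eta=\mu(a)/4$. Choose a closed ball $U\subset D$ of radius $d$ about $a$ such that $\mu(z)\ge2\eta$ and $2C\|q(z)-q(z')\|_1\le\eta$ for all $z,z'\in U$. Then
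$$\langle q(z),w_j\rangle\le-\eta\qquad\text{whenever }z,x_j\in U.$$

Let $\tau=d/(8C)$ and $0<\gamma<\min(d/4,\eta\tau/2)$. Take a large $t$ with $|y_t-a|<\gamma$, and choose $s>t$ with
$$\tau\le\sum_{j=t}^{s-1}\frac1{j+1}\le2\tau.$$
For $t\le j\le s$ we have $|y_j-a|\le\gamma+4C\tau<3d/4$, and so $x_j\in U$ if $t$ is large enough. Hence $\langle q(z),y_s-y_t\rangle\le-\eta\tau$ for all $z\in U$.

Now take $t'>s$ with $|y_{t'}-a|<\gamma$. For all $z\in U$,
$$\langle q(z),y_s-y_{t'}\rangle\le-\eta\tau+2\gamma<0.$$
Thus $y_{t'}\succ y_s\succ y_{t'}$, which is a cycle. ∎

*Proof of Theorem 3.2.*

***Part 1:*** *(Equivalence of (i), (ii) and (iii))*

Lemma 3.3 shows that (i) implies (ii), and Lemma 3.4 gives the converse. Clearly (iii) implies (ii).

Assume (ii). Borrowing Geroch's construction of time functions from volumes [11], let $P(x)$ be the standard Gaussian measure of $L(x)$. If the segment from $x$ to $y$ is descending, then $L(y)\subset L(x)$. The set $\{z:x\succ z\succ y\}$ is open and contains the midpoint of the segment. It lies in $L(x)$, and it misses $L(y)$ because there is no cycle. Hence $P(y)<P(x)$, which proves (iii).

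Also (iv) implies (i) and (v) implies (iii). In Parts 2 to 5 we assume (ii) and prove (iv) and (v).

***Part 2:*** *(A criterion for consistency)*

Suppose that for all $\varepsilon,C>0$ there is $\delta\in(0,\varepsilon)$ such that
$$\text{there is no pair }x\succ y\text{ with }m(x)<\delta,\ m(y)>\varepsilon,\ |y|\le C.\tag{4}$$
We claim that $q$ is consistent. The sequence from Lemma 3.4 is bounded by some $C$ and has $\liminf m(y_t)\le0$. If $\limsup m(y_t)>\varepsilon$, there are arbitrarily late times $s<s'$ with
$$m(y_s)<\delta,\qquad m(y_{s'})>\varepsilon,\qquad m(y_j)\ge\delta\ \text{ for }s<j\le s'.$$
Since the steps tend to zero we may assume $m(y_s)\ge\delta/2$. Lemma 3.4 then gives $y_s\succ y_{s'}$, contradicting (4).

***Part 3:*** *(Matching rules are consistent)*

For a matching rule we have
$$x\succ y\quad\text{whenever }y\in D\text{ and, for each }i,\ y_i\le0\text{ or }y_i<x_i.\tag{5}$$
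Indeed, a positive coordinate of $y$ is positive along the whole segment, so the segment lies in $D$. Every coordinate which is positive somewhere on the segment strictly decreases along it, and only such coordinates receive weight.

Fix $\varepsilon>0$. Since $q(\varepsilon e_i)=e_i$, a short segment from $\varepsilon e_i$ in the direction $\mathbf 1-2e_i$ is descending. It ends at a point with all coordinates positive. By (5) there is therefore $\delta\in(0,\varepsilon)$ with $\varepsilon e_i\succ\delta\mathbf 1$ for every $i$. Applying (5) twice more gives
$$y\succ x\quad\text{whenever }m(y)>\varepsilon\text{ and }0<m(x)<\delta.\tag{6}$$
As there is no cycle, (4) follows.

***Part 4:*** *(Scale-free rules have a potential and are consistent)*

The field $J$ is continuous on $D$ and satisfies $J(\lambda x)=J(x)/\lambda$ and $\langle J(x),x\rangle=1$. Let $\gamma:[0,1]\to D$ be a closed polygon and put $I=\int_0^1\langle J(\gamma),\gamma'\rangle$. If $I\ne0$, orient $\gamma$ so that $I<0$ and define
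$$\alpha(s)=Is-\int_0^s\langle J(\gamma),\gamma'\rangle,\qquad x(s)=e^{\alpha(s)}\gamma(s).$$
This is a closed, piecewise $C^1$ curve in $D$ with $\langle J(x),x'\rangle=I<0$. A sufficiently fine inscribed polygon containing its corners is a cycle, contrary to (ii).

Hence $J=\nabla F$ for some $F\in C^1(D)$, and $N=e^F$ is a potential. It is positively homogeneous because $\langle\nabla F(x),x\rangle=1$. Since $\nabla N\ge0$ we have $N(x)\le m(x)N(\mathbf 1)$. On the other hand $N$ has a positive lower bound on the compact set $\{y:m(y)\ge\varepsilon,\ |y|\le C\}$. As $x\succ y$ implies $N(x)>N(y)$, we obtain (4).

***Part 5:*** *(Differentiable matching rules have a potential)*

Write points as $z+h\mathbf 1$ with $z\in H=\mathbf 1^\perp$, and fix $x\in D$. Each line parallel to $\mathbf 1$ meets $D$ in a half-line. Points near its lower end belong to $L(x)$ by (6). Points $y$ high enough on it satisfy $y\succ x$ by (5), so they do not. The half-line therefore meets $S(x)$, and by (2) it does so exactly once. By Proposition 2.5, $S(x)$ is the graph of a $C^1$ function $f_x:H\to\mathbb R$ with normal $q$.

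Put $P(x)=f_x(0)$. If $x=z+h\mathbf 1$, then $g(s)=f_x((1-s)z)$ solves
$$g'(s)=\big\langle q\big((1-s)z+g(s)\mathbf 1\big),z\big\rangle,\qquad g(0)=h,$$
on $[0,1]$, and $P(x)=g(1)$. The right hand side is $C^1$. By differentiable dependence on initial values and parameters, $P$ is $C^1$ and $\partial P/\partial h>0$.

By uniqueness, the solution started from any other point of $S(x)$ also runs along $S(x)$. So $P$ is constant on $S(x)$ and $\nabla P(x)$ is a multiple of $q(x)$. The multiple is $\langle\nabla P(x),\mathbf 1\rangle=\partial P/\partial h>0$.

***Part 6:*** *(Reaching a cycle from the origin)*

Let $q$ be a matching rule with a cycle, and take $a_0$, $\varepsilon$ and $t_0\ge3$ from Lemma 3.3. Choose $i$ with $b=t_0(a_0)_i>0$.

Suppose first that $q_i(0)<1$. The opponent plays $be_i$ in the sampled model and $be_i/(1-q_i(0))$ in the mixed model. With positive probability the resulting regret vector $R$ has $i$-th coordinate $b$ and no other positive coordinate. The rule then plays $i$. The payoff $t_0a_0-R$ has $i$-th coordinate zero, so it moves the regret to $t_0a_0$.

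If $q_i(0)=1$, the opponent plays $\gamma e_j$ for some $j\ne i$ and $\gamma>0$, and then $be_i$. This gives $R=be_i+\gamma e_j$, and $q(R/2)\to e_i$ as $\gamma\to0$. For small $\gamma$ the payoff $t_0a_0-R$ therefore moves the regret to within $\varepsilon t_0$ of $t_0a_0$ with positive probability.

In both cases the opponent plays zero payoffs until time $t_0$ and then follows Lemma 3.3. Only finitely many payoff vectors are used. ∎

The theorem gives a test for inconsistency which needs only a local computation.

**Corollary 3.5.** Let $q$ be regular and weakly consistent, and put $\omega=\sum_iq_i\,dx_i$. Then $\omega\wedge d\omega=0$ on every open subset of $D$ on which $q$ is $C^1$. Consequently, for $n\ge3$:

* **(a)** The average of the consistent rules $q_i\propto x_i^+$ and $q_i\propto(x_i^+)^2$, both evaluated at the learner's own regret vector, is not consistent.
* **(b)** Among matching rules continuous on $D$, with the uniform distance, the consistent rules are nowhere dense.

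*Proof.* Where $q$ is $C^1$ the hypersurface $S(a)$ is $C^2$. The form $\omega$ restricts to zero on it, and hence so does $d\omega$. Thus $d\omega$ vanishes on the kernel of $\omega$ at $a$, which means that $\omega\wedge d\omega=0$ there.

For (a) put $s_k=\sum_ix_i^k$. On the open positive orthant
$$\omega=\frac{ds_2}{4s_1}+\frac{ds_3}{6s_2},\qquad\omega\wedge d\omega=-\frac{ds_1\wedge ds_2\wedge ds_3}{24s_1^2s_2}.$$
By the Vandermonde determinant this is nonzero wherever three coordinates are distinct.

For (b) note that a cycle survives small uniform perturbations of $q$, so the inconsistent rules form an open set. Given any $q$, choose $\bar q\in\Delta$ with positive entries close to $q(\mathbf 1)$. Using a cut-off, replace $q$ on a small neighbourhood of $\mathbf 1$ by $\bar q+(x_1-1)(e_2-e_3)$. This perturbation can be made arbitrarily small. At $\mathbf 1$ the coefficient of $dx_1\wedge dx_2\wedge dx_3$ in $\omega\wedge d\omega$ is then $\bar q_2+\bar q_3>0$. ∎

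**Remark 3.6** *(Weak potentials are needed).* For $n=2$ every continuous matching rule is consistent. To see this, take a solution of $x'=(q_2(x),-q_1(x))$ through a given $a\in D$, which exists by Peano's theorem. In either direction of time one coordinate is nondecreasing, and the other is constant until the first is positive. So the solution stays in $D$ for all time. It is a graph over $H$, since $x_1-x_2$ changes at unit speed. Descending segments can only cross it downwards, so no cycle passes through $a$.

Now write $x=(h+z,h-z)$ and choose a continuous matching rule with $q_2-q_1=\sqrt{|h-1|}$ near $(1,1)$. For small $z\ge0$ the curves $h=1$ and $h=1+z^2/4$ both have normal $q$, and they meet. A potential would take the same value on both, although it is strictly increasing in $h$. So this rule is consistent but has no potential.

**Remark 3.7.** For regular rules which are neither matching rules nor scale-free, Theorem 3.2 shows that a weak potential is necessary for consistency and sufficient for weak consistency. We do not characterise when the $\liminf$ can be replaced by a $\limsup$ for these rules.

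## 4 The rate is determined by the potential

We now ask how fast the regret grows. In this section we work in the mixed model with $R_0=0$. We assume that $q$ is a scale-free matching rule which depends only on $x^+$ and is uniform outside $D$. *We assume neither continuity nor measurability.*

As $q(R_t/t)=q(R_t)$, the possible regret sequences are exactly the *tangent chains* from the origin. These are the sequences in which each step $x\to x+v$ satisfies $\langle q(x),v\rangle=0$. Let $\operatorname{Reg}(T)$ be the supremum of $m(R_T)$ over all payoff sequences with $|u_t|\le1$. Payoffs $\pm(e_1-e_2)$ with independent random signs and Khintchine's inequality give the standard bound
$$\operatorname{Reg}(T)\ge\sqrt{T/2}.\tag{7}$$

**Definition 4.1** *(Smoothness along tangents).* Let $1<p\le2$. The rule $q$ is *$p$-smooth* if there are a positively homogeneous $N:\mathbb R^n\to[0,\infty)$ and a constant $c$ such that $c^{-1}|x^+|\le N(x)\le c|x^+|$ and
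$$N(x+v)^p\le N(x)^p+c|v|^p\qquad\text{whenever }\langle q(x),v\rangle=0.\tag{8}$$

This bounds the distance by which a tangent step leaves a level set, as the modulus of smoothness does in [18]. The function $N$ need not be convex or differentiable.

**Theorem 4.2.** Let $q$ be as above.

* **(a)** If $q$ is $p$-smooth, there is a constant $C$ with $m(R_T)\le C\big(\sum_{t\le T}|u_t|^p\big)^{1/p}$ for all payoff sequences.
* **(b)** If $\operatorname{Reg}(T)=O(\sqrt T)$, then $q$ is 2-smooth.
* **(c)** If $\operatorname{Reg}(T)=O(T^\beta)$ with $1/2<\beta<1$, then $q$ is $p$-smooth for every $1<p<1/\beta$.

Statement (a) is the usual potential argument [6], and the new content is (b) and (c). The loss of the endpoint in (c) is similar to that in Pisier's renorming theorem [17].

*Proof.* For (a) sum (8) along the regret sequence, using $|R_t-R_{t-1}|\le2|u_t|$.

We prove (b) and (c) together, taking $\beta=1/2$ and $p=2$ for (b). Constants may depend on $q$, $n$, $\beta$ and $p$.

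Any nonzero $x\ge0$ is reached from the origin in two rounds with payoffs bounded by $2|x|$. One plays $\frac n{n-1}x_ie_i$ for a largest coordinate $i$, and then $x-R_1$. As $q$ is scale-free, there is therefore a constant $A$ such that every tangent chain $x^0,\dots,x^k$ with $k\ge1$, $x^0\ge0$, $|x^0|\le s$ and steps of length at most $s$ satisfies
$$m(x^k)\le A\,s\,k^\beta.\tag{9}$$

***Part 1:*** *(Small regrets cannot carry most of the weight)*

Fix an integer $k\ge2$ with $k>3A(3k)^\beta$. Let $x\ge0$ with $|x|=1$ and put $Z=\{i:x_i<1/k\}$. We claim that $q(x)$ gives $Z$ mass less than $1/2$.

Suppose not, and let $y$ be $x$ with the coordinates in $Z$ set to zero. We build a tangent chain through points $\rho y+e$ with $e$ supported on $Z$. It starts at $x$, where $\rho=1$, and stops as soon as $\rho\ge k$.

At a point with $0\le e\le\mathbf 1$ let $\pi=q(\rho y+e)$. If $\pi(Z)=0$ we step to $\rho y$. Otherwise we step to
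$$(\rho+\alpha)y+h(\alpha)\mathbf 1_Z,\qquad h(\alpha)=\frac{\langle\pi,e\rangle-\alpha\langle\pi,y\rangle}{\pi(Z)}.$$
Both steps are tangent. The function $h$ is nonincreasing and $0\le h(0)\le1$. We take $\alpha=1$ if $h(1)\ge-2$, and otherwise we take $\alpha\in[0,1)$ with $h(\alpha)=0$.

Whenever such a step leaves the coordinates in $Z$ nonpositive, we follow it by a step to $\rho x$, with the current value of $\rho$. This changes only coordinates of zero weight, so it is tangent. It restores $0\le e\le\mathbf 1$, since $\rho<k$.

At $\rho x$ we have $\pi(Z)\ge1/2$ and so $\alpha=1$. Thus $\rho$ grows by at least one in any three consecutive steps. All steps have length at most 3, so (9) gives $k\le3A(3k)^\beta$. This contradiction proves the claim, and hence $\mu(x)\ge1/(2k)$.

It follows that $\|J\|_1$ is bounded by some $B\ge1$ on the compact convex set
$$Q=\Big\{x\ge0:\tfrac12\le\sum_ix_i\le2n\Big\}.$$

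***Part 2:*** *(Closed chains gain little)*

Let $x,y\in Q$ with $|y-x|\le\delta\le1/(2B)$. Then $\langle J(x),y\rangle=1+\langle J(x),y-x\rangle$ lies in $[1/2,3/2]$. The step
$$\rho x\longrightarrow\rho'y,\qquad\rho'=\rho/\langle J(x),y\rangle,\tag{10}$$
is tangent and has length at most $C_1\rho\delta$, where $C_1=2+4nB$. Moreover
$$\ln(\rho'/\rho)\ge-\langle J(x),y-x\rangle,\qquad|\ln(\rho'/\rho)|\le2B|y-x|.$$

Let $z_0,\dots,z_\ell=z_0$ be points of $Q$ with consecutive distances at most $\delta$, and put
$$G=-\sum_{j<\ell}\langle J(z_j),z_{j+1}-z_j\rangle,\qquad c_1=(2nAC_1)^{-1/\beta}.$$
We claim that for all sufficiently small $\delta$,
$$G\le C_2\,\ell\,\delta^p\qquad\text{provided }\ell\le\tfrac14c_1\delta^{-1/\beta}.\tag{11}$$

Assume $G>0$. Start at $\delta z_0$ and go around the points repeatedly by the steps (10), stopping as soon as $\rho\ge1$. All steps have length at most $C_1\delta$, and the last point has $m\ge1/(2n)$. By (9) this takes at least $c_1\delta^{-1/\beta}$ steps. But each lap multiplies $\rho$ by at least $e^G$, so it takes at most $\ell(1+\ln(1/\delta)/G)$ steps. Hence
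$$G=O\big(\ell\,\delta^{1/\beta}\ln(1/\delta)\big),$$
which proves (11) in case (c).

***Part 3:*** *(Removing the logarithm when $\beta=1/2$)*

Fix $\eta>0$ with $16\eta^2<c_1$ and $\eta e^{4nB}<1$, and let $\delta\le\eta/2$. We begin the chain differently.

1. By (7), payoffs bounded by $\delta$ lead from the origin to a point with $\eta\le m\le2\eta$ in at most $T=\lceil2\eta^2/\delta^2\rceil$ steps.
2. At most $T$ further steps of length at most $2\delta$ raise the negative coordinates to zero. They are tangent, and they end at a point $\eta x$ with $x\in Q$.
3. At most $\lceil2n/\delta\rceil$ steps (10) along $[x,z_0]$ lead to a multiple of $z_0$. During these steps $\rho$ stays within a factor $e^{4nB}$ of $\eta$.

For small $\delta$ this uses at most $\frac14c_1\delta^{-2}$ steps, all of length at most $C_1\delta$. We now go around the $z_j$ until $\rho\ge1$ as before. Comparing numbers of steps gives
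$$c_1\delta^{-2}\le\tfrac14c_1\delta^{-2}+\ell+\ell\,\frac{4nB+\ln(1/\eta)}{G}.$$
This proves (11) in case (b).

***Part 4:*** *(Constructing the potential)*

Taking $\ell=2$ in (11) gives
$$\langle J(y)-J(x),y-x\rangle\le C_3|y-x|^p\tag{12}$$
for nearby $x,y\in Q$. Since $J$ is bounded it holds on all of $Q$ after enlarging $C_3$.

For $x,y\in Q$ put $\varphi(s)=\langle J(x+s(y-x)),y-x\rangle$ on $[0,1]$. This function is bounded, and by (12)
$$\varphi(s')-\varphi(s)\le C_3|y-x|^p(s'-s)^{p-1}\qquad\text{for }s<s'.$$
For the partition into $k$ equal parts, the upper and lower sums of $\varphi$ therefore differ by at most $(\varphi(0)-\varphi(1))/k+O(k^{1-p})$. So $\varphi$ is Riemann integrable.

Now divide each side of a triangle in $Q$ into $k$ equal parts and apply (11) with $\ell=3k$ and $\delta=2n/k$. This is allowed for large $k$, as $\beta<1$. Letting $k\to\infty$ shows that the integral of $J$ around the triangle is nonnegative. The same holds for the reverse orientation, so the integral is zero.

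Hence there is a bounded function $F$ on $Q$ with $F(y)-F(x)=\int_0^1\varphi$ for all $x,y\in Q$. In particular
$$F(y)-F(x)\le\langle J(x),y-x\rangle+C_3|y-x|^p.\tag{13}$$
Since $\langle J(x),x\rangle=1$, we have $F(\lambda x)=F(x)+\ln\lambda$ whenever both points are in $Q$. So $N=e^F$ extends to a positively homogeneous function on the nonnegative orthant. We extend it to $\mathbb R^n$ by $N(x)=N(x^+)$. It is comparable to $|x^+|$ because $F$ is bounded.

***Part 5:*** *(The potential is smooth along tangents)*

If $|v|\ge|x^+|/2$, then $|(x+v)^+|\le3|v|$ and (8) is immediate. By homogeneity it remains to treat $|x^+|=1$ and $|v|\le1/2$. Then $a=x^+$ and $b=(x+v)^+$ lie in $Q$, and $|b-a|\le|v|$.

The vector $J(a)$ is orthogonal to $v$ and supported where $a_i>0$. On those coordinates $b_i-a_i=v_i+(-a_i-v_i)^+$. Therefore
$$\langle J(a),b-a\rangle\le|v|\sum_{i:\,0<a_i<|v|}J_i(a).$$
For each index in this sum, $a-a_ie_i$ lies in $Q$ and $J_i(a-a_ie_i)=0$. Applying (12) to this point and $a$ gives $J_i(a)\le C_3a_i^{p-1}\le C_3|v|^{p-1}$.

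By (13) we obtain $F(b)-F(a)\le(n+1)C_3|v|^p$. Since $F$ is bounded, exponentiating gives (8). ∎

Thus a rule in this class attains the optimal rate $\sqrt T$ exactly when it is 2-smooth, and then it automatically adapts to $\sum_t|u_t|^2$. In general
$$\limsup_{T\to\infty}\frac{\ln\operatorname{Reg}(T)}{\ln T}=\frac1{\sup\{p:q\text{ is }p\text{-smooth}\}},$$
where the supremum of the empty set is read as 1.

Discontinuous rules can attain the optimal rate. For $n=2$ let $N^2$ be the smaller of $(x_1^+)^2+2(x_2^+)^2$ and $2(x_1^+)^2+(x_2^+)^2$. Let $q$ be proportional to the gradient of the smaller one, using the first in case of a tie. This rule jumps across the diagonal, yet it satisfies (8) with $p=2$. So continuity is not necessary for the optimal rate, while a potential is.

## A Appendix

*Proof of Proposition 2.5.* Write $L=L(a)$ and $S=S(a)$. Since $L$ is open, it is disjoint from $S$. We have $a\notin L$ because there is no cycle, while $a-h\mathbf 1\in L$ for small $h>0$. So $a\in S$.

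Fix $b\in S$ and $0<\varepsilon<1$. Choose an open ball $U\subset D$ about $b$ on which $\|q-q(b)\|_1\le\varepsilon$. If $y,y'\in U$ and $\langle q(b),y'-y\rangle<-\varepsilon|y'-y|$, then the segment from $y$ to $y'$ is descending. By (2) the two points cannot both lie in $S$. Hence
$$|\langle q(b),y'-y\rangle|\le\varepsilon|y'-y|\qquad\text{for all }y,y'\in S\cap U.\tag{14}$$

For small $h>0$ we have $b+h\mathbf 1\succ b\succ b-h\mathbf 1$. By (2) this gives $b-h\mathbf 1\in L$ and $b+h\mathbf 1\notin\overline L$. So every line parallel to $\mathbf 1$ and close enough to $b$ meets $S\cap U$. By (14) it does so only once, since $\langle q(b),\mathbf 1\rangle=|\mathbf 1|=1$.

Thus near $b$ the set $S$ is the graph $\{z+f(z)\mathbf 1\}$ of a function $f$ on an open subset of $\mathbf 1^\perp$, and (14) shows that $f$ is Lipschitz. As $\varepsilon$ was arbitrary, (14) also shows that $f$ is differentiable at the projection of $b$, with derivative $\zeta\mapsto-\langle q(b),\zeta\rangle$. This holds at every point of $S$ and $q$ is continuous, so $f$ is $C^1$. ∎
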